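# A short proof of convergence for the self-concordant Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron of Chan-Hon-Tong solves a feasible system $Ax>\mathbf 0$, where $A$ is an integer matrix with $M$ rows and binary size $L$, in $O(ML)$ Newton steps. Apart from the first iterate and the last $O(\log L)$, its iterates have a fixed common denominator and $O(L)$-bit numerators, and the matrices to be inverted have $O(L)$-bit integer entries.

This paper gives a short, self-contained proof of that theorem for the same algorithm. The proof rests on one rewriting of the Newton equation. It uses neither self-concordance theory nor the minimum of the potential.

## Foreword

The algorithm and the statement come from [3]. The statement is Theorem 3 there, together with the $O(\log L)$ bound on the final phase from Theorem 1 there. The contribution of this paper is the proof, which takes no result of [3] for granted.

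## Notations

The rows of $A\in\mathbb Z^{M\times N}$ are $A_1,\dots,A_M$, and $Q=AA^T$. The binary size of $A$ is
$$L=\sum_{m,n}\big(1+\lceil\log_2(1+|A_{m,n}|)\rceil\big),$$
so $M,N\le L$ and $\|A_m\|\le 2^L$. The norm is Euclidean, and $\mathbf 1$ is the all-ones vector. For vectors, the expressions $uv$, $u/v$, $u^2$, $\lfloor u\rfloor$ and $u>v$ are read coordinate by coordinate. The scalar product is $u^Tv$.

## 1 Introduction

### 1.1 Strict linear feasibility

The problem is to find $x$ with $Ax>\mathbf 0$. **Throughout the paper, such an $x$ is assumed to exist.** General linear programming is classically reduced to this problem.

The self-concordant Perceptron [2, 3] looks for a solution of the form $x=A^Tv$. It runs a damped Newton descent on
$$F(v)=\tfrac12\|A^Tv\|^2-\sum_m\log v_m,\qquad v>\mathbf 0,$$
and rounds $v$ to a fixed grid. It was designed for critical software, where short numbers and standard routines matter more than speed. Such software has to be verified, so a short proof with few prerequisites is also useful.

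### 1.2 Existing proofs

The proof in [3], itself a simplification of [2], is organized around the gap $F(v)-\min F$. It shows that the minimum exists, bounds it, and shows by perturbing one coordinate that a tiny gap forces $Qv>\mathbf 0$. It then quotes the convergence theorem for Newton's method on self-concordant functions [7] to make the gap tiny. Besides that theorem, it takes six lemmas and two intermediate theorems.

The later paper [4] studies a path-following variant with fewer steps and recalls the argument for the unrounded descent. It also relies on the self-concordance theorem.

### 1.3 Contribution: a proof without the gap

The proof below never compares $v$ with a minimizer. It compares $v$ with the endpoint of its own undamped Newton step. The Newton equation gives the image of this point under $Q$ explicitly. A bound on the iterates and a stopping criterion then follow in one line each, and quadratic convergence follows in a few more.

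### 1.4 Borrowed ideas

- Reading a feasible dual point from the Newton equation, and proving quadratic convergence by direct algebra, is a known technique in path following. The closest instances are Roos and Vial [9] and Khachiyan and Kalantari [6]. The latter treat the scaling equation $v\,(Qv)=\mathbf 1$, which is $\nabla F(v)=\mathbf 0$.
- Parts (c) and (d) of Lemma 1 are, up to constants, special cases of standard estimates for self-concordant functions [7]; see also [5]. They are proved directly here.
- Inequality (1) is the margin argument of Block [1] and Novikoff [8], also used in Lemma 1 of [3].
- Lemma 2 follows the scaling and rounding argument of [3] (Lemma 5 and Theorem 2 there).

### 1.5 Overview

| Task | In [3] | Here |
|---|---|---|
| Existence of a minimizer | Lemmas 2 and 3 | not needed |
| Lower bound on $F$ | Lemmas 1–3 | read off the bound on $v$ |
| Bound on unrounded iterates | through the gap (Lemmas 1 and 5) | $(1+u)(1-u)\le1$, then (1) |
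| Stopping criterion | through the gap (Lemmas 4–6) | one line |
| Convergence of Newton's method | quoted | two short computations |
| Scaling and rounding | Lemma 5 and Theorem 2 | same argument |

Table 1: The two proofs compared.

## 2 The self-concordant Perceptron

For $v>\mathbf 0$, one has $\nabla F(v)=Qv-\mathbf 1/v$ and $\nabla^2F(v)=Q+\mathrm{Diag}(v)^{-2}$, which is positive definite. The Newton direction and the Newton decrement are
$$d(v)=-\nabla^2F(v)^{-1}\nabla F(v),\qquad \lambda(v)=\sqrt{-\nabla F(v)^Td(v)}.$$
Table 2 recalls the algorithm. Its *iterates* are the values of $v$ at the while test, and a *step* is one pass through the loop.

> $\Upsilon\leftarrow\max_m\|A_m\|$; $\quad\Gamma\leftarrow1000M\sqrt M\,\Upsilon$; $\quad v\leftarrow\mathbf 1/\Upsilon$
>
> **while** not $(Qv>\mathbf 0)$:
>
> $\qquad v\leftarrow v+d(v)/(1+\ell)$ with $\ell=\lambda(v)$ $\quad$ (Newton update)
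>
> $\qquad$ **if** $\lambda(v)\ge1/4$:
>
> $\qquad\qquad v\leftarrow\sqrt M\,v/\|A^Tv\|$ $\quad$ (scaling)
>
> $\qquad\qquad v\leftarrow\lfloor\Gamma v+\mathbf 1\rfloor/\Gamma$ $\quad$ (rounding)
>
> **return** $v$

Table 2: The algorithm of [3].

To stay in $\mathbb Q$, [3] allows square roots to be approximated within a factor 2. The proof therefore covers both Table 2 and the following *rational version*:

- $\Upsilon=\lceil\max_m\|A_m\|\rceil$ and $\Gamma=1000M\lceil\sqrt M\rceil\Upsilon$;
- $\ell$ is any rational number in $[\lambda(v),2\lambda(v)]$;
- the scaling halves $v$ as long as $\|A^Tv\|^2>4M$.

In both versions, $\Upsilon$ and $\Gamma$ are at most $2^{O(L)}$, and $\Gamma^2$ is an integer.

### 2.1 Prerequisite of the proof

The only prerequisite is the classical fact that some $x$ satisfies $Ax\ge\mathbf 1$ and $\|x\|\le\sqrt N\,2^L$.

To see this, keep a maximal independent set of columns of $A$ and set the other coordinates of $x$ to zero. The polyhedron $\{Ax\ge\mathbf 1\}$ is then nonempty and contains no line, so it has a vertex. By Cramer's rule, each coordinate of the vertex is a determinant divided by a nonzero integer. In absolute value, that determinant is at most the product of the $\ell_1$ norms of its rows, hence at most $\prod_m(1+\sum_n|A_{m,n}|)\le2^L$.

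Fix this $x$. For every $v>\mathbf 0$ and every $m$,
$$v_m\le v^TAx\le\|x\|\,\|A^Tv\|.\tag{1}$$

### 2.2 Key mechanism

#### 2.2.1 The Newton equation

Fix $v>\mathbf 0$. Write $d=d(v)$, $\lambda=\lambda(v)$ and $u=d/v$. The Newton equation $Qd+u/v=\mathbf 1/v-Qv$ can be rewritten as
$$\boxed{\,Q(v+d)=\frac{\mathbf 1-u}{v}\,}\tag{2}$$
and the decrement satisfies
$$\lambda^2=-\nabla F(v)^Td=d^T\nabla^2F(v)\,d=\|A^Td\|^2+\|u\|^2.\tag{3}$$

The Newton update leads to $w=v+td=v(\mathbf 1+tu)$, where $t=1/(1+\ell)$ and $\lambda\le\ell\le2\lambda$. Since $|u_m|\le\lambda$ and $1-t=t\ell$,
$$t|u_m|\le1-t\le2\lambda.\tag{4}$$
In particular, $w\ge tv>\mathbf 0$.

#### 2.2.2 Structure of the proof

Lemma 1 describes one Newton update. Lemma 2, which is independent of it, describes one scaling and rounding. The theorem follows by counting steps.

### 2.3 Proof

**Lemma 1.** *With the notation of Section 2.2.1:*

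*(a) $\|A^Tw\|\le\max(\|A^Tv\|,\sqrt M)$.*

*(b) If $\lambda\,(1+\Upsilon\max_mv_m)<1$, then $Qv>\mathbf 0$.*

*(c) If $\lambda\ge1/4$, then $F(w)\le F(v)-1/48$.*

*(d) $\lambda(w)\le3\lambda^2$.*

*Proof.* (a) The point $w$ lies on the segment from $v$ to $v+d=v(\mathbf 1+u)$, and (2) gives
$$\|A^T(v+d)\|^2=\sum_m(1+u_m)(1-u_m)\le M.$$

(b) By (2) and (3),
$$v_m(Qv)_m=1-u_m-v_mA_m(A^Td)\ge1-\lambda-v_m\Upsilon\lambda>0.$$

(c) For $|\tau|<1$, the series of the logarithm gives $\tau-\log(1+\tau)\le\frac{\tau^2}{2(1-|\tau|)}$. For $\tau=tu_m$, this is at most $tu_m^2/2$ by (4). Using (3) and $t\le1$,
$$F(w)-F(v)=-t\lambda^2+\frac{t^2}2\|A^Td\|^2+\sum_m\big(tu_m-\log(1+tu_m)\big)\le-\frac{t\lambda^2}2.$$
For $\lambda\ge1/4$, one has $t\lambda^2/2\ge\lambda^2/(2+4\lambda)\ge1/48$.

(d) Since $Qw=Q(v+d)-(1-t)Qd$ and $\mathbf 1/v=(\mathbf 1+tu)/w$, equation (2) gives
$$-\nabla F(w)=\frac{\mathbf 1-(\mathbf 1+tu)(\mathbf 1-u)}{w}+(1-t)Qd=(1-t)\Big(Qd+\frac uw\Big)+t\,\frac{u^2}w.$$
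Let $d'=d(w)$, $u'=d'/w$ and $\lambda'=\lambda(w)$. Take the scalar product with $d'$, and use Cauchy–Schwarz together with (3) at both $v$ and $w$:
$$\lambda'^2=(1-t)\big((A^Td)^TA^Td'+u^Tu'\big)+t\sum_mu_m^2u'_m\le(1-t)\lambda\lambda'+\lambda^2\lambda'.$$
By (4), the right-hand side is at most $3\lambda^2\lambda'$. □

**Lemma 2.** *Scaling and then rounding any $w>\mathbf 0$ gives a point $v'>\mathbf 0$ with $\|A^Tv'\|\le3\sqrt M$ and $F(v')\le F(w)+1/400$.*

*Proof.* By (1), $A^Tw\ne\mathbf 0$. The function $s\mapsto F(sw)=\frac{s^2}2\|A^Tw\|^2-M\log s+\text{const}$ is convex and is smallest at $s^*=\sqrt M/\|A^Tw\|$. Both versions of the scaling use a factor $s\le2s^*$ that lies between $1$ and $s^*$, endpoints included. So $z=sw$ satisfies $F(z)\le F(w)$ and $\|A^Tz\|\le2\sqrt M$.

The rounding adds to $z$ a vector $e$ with entries in $(0,1/\Gamma]$, so
$$\|A^Te\|\le\frac{M\Upsilon}\Gamma\le\frac1{1000\sqrt M}.$$
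This gives the bound on $\|A^Tv'\|$. The logarithmic part of $F$ decreases, and the quadratic part increases by at most
$$\|A^Tz\|\,\|A^Te\|+\tfrac12\|A^Te\|^2\le\frac1{500}+\frac1{2\cdot10^6}<\frac1{400}.\qquad\square$$

**Theorem (Chan-Hon-Tong [3]).** *Let $A\in\mathbb Z^{M\times N}$ have binary size $L$, and assume that $Ax>\mathbf 0$ has a solution. The algorithm of Table 2 and its rational version have the following properties.*

1. *They stop after $O(ML)$ steps and return $v$ with $AA^Tv>\mathbf 0$.*
2. *For every iterate $v$, except possibly the first one and the last $O(\log L)$, the entries of $\Gamma v$ are positive integers bounded by $2^{O(L)}$.*
3. *For the same iterates, $\mathcal H=\Gamma^2\big(\mathrm{Diag}(v)AA^T\mathrm{Diag}(v)+I\big)$ is a positive definite integer matrix whose entries are at most $2^{O(L)}$ in absolute value. The inverse Hessian is $\Gamma^2\,\mathrm{Diag}(v)\,\mathcal H^{-1}\mathrm{Diag}(v)$.*

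*Proof.* **The iterates are bounded.** At the start, $\|A^Tv\|\le M$. By Lemma 1(a) and Lemma 2, all iterates satisfy $\|A^Tv\|\le3M$. Put $B=3M\|x\|\le2^{O(L)}$. By (1), all iterates satisfy
$$0<v_m\le B\ \text{ for all }m,\qquad\text{hence}\qquad F(v)\ge-M\log B.$$

Call a step *short* if it starts from an iterate with $\lambda<1/4$, and *long* otherwise.

**There are $O(\log L)$ short steps.** In a short step, Lemma 1(d) gives $\lambda(w)\le3\lambda^2<1/4$. So there is no scaling or rounding, and the next step, if any, is also short. Thus all long steps come first. Since $3\lambda(w)\le(3\lambda)^2$, after $j$ short steps one has $3\lambda\le(3/4)^{2^j}$. By Lemma 1(b), the loop stops at the latest when $\lambda<1/(1+\Upsilon B)$. This takes $O(\log L)$ short steps.

**There are $O(ML)$ long steps.** By Lemma 1(c) and Lemma 2, each long step lowers $F$ by at least $1/48-1/400>1/60$. The initial value of $F$ is at most $M^2/2+M\log\Upsilon$. So the number of long steps is at most
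$$60\big(M^2/2+M\log(\Upsilon B)\big)=O(ML).$$
The loop therefore ends, and its exit condition is $AA^Tv>\mathbf 0$. This proves 1.

**The numbers are small.** A step that does not round ends with $\lambda<1/4$, so no long step follows it. Hence every long step, except possibly the last, ends with a rounding. After a rounding, $p=\Gamma v$ is an integer vector with $0<p_m\le\Gamma B$. This proves 2.

For such an iterate, $\mathcal H_{i,j}=p_ip_jA_iA_j^T+\Gamma^2I_{i,j}$ is an integer of absolute value at most $\Gamma^2(B^2\Upsilon^2+1)\le2^{O(L)}$. The identity $\mathcal H=\Gamma^2\,\mathrm{Diag}(v)\nabla^2F(v)\,\mathrm{Diag}(v)$ gives the rest of 3. □

**Remark 1.** In Table 2, the test $\lambda(v)\ge1/4$ is made after the Newton update. An implementation may instead reuse the decrement computed before the update. Then exactly the long steps round, and the same proof applies.

**Remark 2.** As in [3], the theorem does not bound the denominators of the last $O(\log L)$ iterates. Equation (2) shows that a small change of the algorithm removes these iterates. If $\lambda(v)<1$, then every $|u_m|<1$, so $Q(v+d)>\mathbf 0$ already holds.

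One may therefore repeat "update, scale, round" while $\lambda(v)\ge1$, and then return $v+d(v)$. All steps of this variant are long, so the count above bounds their number by $O(ML)$. In the rational version, $\Gamma/\Upsilon$ is an integer, so properties 2 and 3 hold at every iterate. Only the returned vector may lie off the grid.

### 2.4 Conclusion

For feasible systems, the step count and the size bounds of the self-concordant Perceptron follow from equation (2), the Cauchy–Schwarz inequality, one inequality for the logarithm, and Cramer's rule. The argument has the same shape as the classical Perceptron proof: the margin bounds the total possible progress, and each long step makes a fixed amount of it.
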